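# The number of surrogate multipliers in quasiconvex vector minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Surrogate duality certifies a weakly minimal value of a quasiconvex vector problem over a closed convex cone by one linear inequality. We ask how many such inequalities are needed to certify a bounded set of weakly minimal values with accuracy $\varepsilon$. We consider $n\ge3$ variables, $p\ge2$ upper semicontinuous quasiconvex criteria and the componentwise order. The worst-case exponent of $1/\varepsilon$ is exactly $\min\{n,p\}-1$, whereas for convex criteria it is at most half of this number. If $n\ge 2p-1$, there is a Lipschitz coercive problem over the Lorentz cone in which a flat piece of the front requires order $\varepsilon^{-(p-1)}$ inequalities. If $n\ge 3p-2$, there is such a problem even when all the inequalities may be imposed simultaneously; it is built from a space-filling curve. For Lipschitz coercive problems we also prove upper and lower bounds in every dimension $n\ge3$, and their exponents agree for $n\le5$. Finally, we treat an example with truncated ratios over a polyhedral cone.

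**Keywords** Vector optimization · Surrogate duality · Quasiconvexity · Outer approximation · Lower bounds

**Mathematics Subject Classification** Primary 90C29 · Secondary 90C26 · 90C46 · 52A27

## 1 Introduction

One purpose of a dual problem is to supply bounds. In scalar minimization, one optimal multiplier proves that the optimal value cannot be improved. In vector minimization there is a whole front of optimal values, and the multiplier changes along it. A numerical method can store only finitely many multipliers, so it matters how much of the front each of them accounts for.

Three lines of earlier work bear on this question.

- Surrogate duality replaces a system of constraints by one of its consequences (Greenberg and Pierskalla 1970). Martínez-Legaz and Sosa (2022) developed it for quasiconvex minimization over a closed convex cone $K$. Martínez-Legaz and Tammer (2026) extended it to vector problems: a weakly efficient point remains weakly efficient when $K$ is replaced by a suitable halfspace. They propose using their dual for lower bounds and stopping criteria in primal-dual algorithms.
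- For bounded convex problems with $p$ criteria, outer approximation methods enclose the front by supporting halfspaces (Löhne et al. 2014). Accuracy $\varepsilon$ can be reached with $O(\varepsilon^{-(p-1)/2})$ halfspaces (Klamroth and Tind 2007; Ararat et al. 2024). This is the rate for convex bodies found by Dudley (1974) and Bronshtein and Ivanov (1975).
- Without convexity, a grid argument approximates a bounded front by $O(\varepsilon^{-(p-1)})$ points (see Papadimitriou and Yannakakis 2000 for the multiplicative version). Lower bounds on the number of points do not give lower bounds on the number of multipliers. A flat piece of the front of a linear problem may need that many points and only one multiplier.

We determine which of these two rates governs the dual of Martínez-Legaz and Tammer. Let $N_1$ be the number of multipliers needed for accuracy $\varepsilon$ when the inequalities are used one at a time, as in that dual. Let $N_\infty\le N_1$ be the number needed when they are imposed together, as in a cutting-plane method. For $n\ge3$ variables, $p\ge2$ upper semicontinuous quasiconvex criteria and the componentwise order, we obtain the following bounds on the worst-case exponent of $1/\varepsilon$.

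| Problems | Lower bound | Upper bound |
|---|---|---|
| All, $N_1$ and $N_\infty$ | $\min\{n,p\}-1$ | $\min\{n,p\}-1$ |
| Lipschitz coercive, $N_1$ | $\min\{p-1,\frac{n-1}2\}$ | $\max_{1\le k\le p}\min\{k-1,\,n-1-\frac k2\}$ |
| Lipschitz coercive, $N_\infty$ | $\min\{p-1,\frac{n+p-2}4,\frac{n-2}2\}$ | $\min\{p-1,\frac{n-2}2\}$ |

In particular, for $n\ge2p-1$, computing a new multiplier at every point of an $\varepsilon$-grid on the front is optimal in the worst case up to a constant factor, even for Lipschitz data. For $n\ge3p-2$, combining the inequalities does not help either.

The contributions of this paper are the lower bounds and the upper bound in the second row, which we have not found in the literature. The other two upper bounds adapt standard arguments. The last two rows leave a gap in intermediate dimensions.

Section 2 fixes the setting and recalls two classical results, and Sect. 3 defines $N_1$ and $N_\infty$. Upper bounds are proved in Sect. 4 and lower bounds in Sect. 5. Section 6 deals with ratios over a polyhedral cone, and Sect. 7 lists what remains open.

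## 2 Preliminaries

Throughout, $n\ge3$, $\|\cdot\|$ is the Euclidean norm, $D=\mathbb R^p_+$, and $e$ is a vector of ones of the appropriate length. The relations $y\le y'$ and $y<y'$ are understood in every component. For a closed convex cone $K\subseteq\mathbb R^n$ and $x^*\in\mathbb R^n$, we write
$$K^+:=\{x^*\mid \langle x,x^*\rangle\ge0\ \ \forall x\in K\},\qquad H(x^*):=\{x\mid\langle x,x^*\rangle\ge0\}.$$
We study the problem
$$f(x)\to\min\ \text{ w.r.t. }D,\qquad x\in K,\tag{VP}$$
where the components of $f:\mathbb R^n\to\mathbb R^p$ are always assumed to be quasiconvex and upper semicontinuous. For this cone $D$, these are the hypotheses of Martínez-Legaz and Tammer (2026, Definitions 5 and 7, Proposition 8). Those authors also assume an ideal point, that is, a point $a$ with $f(K)\subseteq a+\operatorname{int}D$. Our upper bounds do not need one, and all our examples have one.

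**Definition 1** The set $\operatorname{WMIN}(f(K),D)$ of *weakly minimal values* consists of the points $y\in f(K)$ for which no $x\in K$ satisfies $f(x)<y$.

**Definition 2** The function $f$ is *coercive* if $\max_i f_i(x)\to+\infty$ as $\|x\|\to\infty$.

Unless stated otherwise, estimates hold for all sufficiently small $\varepsilon>0$. The positive constants $c$, $C$ and those in $O(\cdot)$ may depend on the problem and on the set of values to be certified, but not on $\varepsilon$.

**Theorem 3** (Dudley 1974) *A compact convex set of dimension $k\ge1$ is contained in a polytope that lies in its affine hull, is at Hausdorff distance at most $\delta$ from it, and has $O(\delta^{-(k-1)/2})$ facets as $\delta\downarrow0$.*

**Theorem 4** (Hilbert's curve; see Sagan 1994) *There is a map $h=(h_1,h_2):[1,2]\to[0,1]^2$ such that $\|h(s)-h(r)\|\le C|s-r|^{1/2}$ and, for every rectangle $A\subseteq[0,1]^2$, the Lebesgue measure of $h^{-1}(A)$ equals the area of $A$.*

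## 3 Dual problems with finitely many multipliers

For $P\subseteq\mathbb R^n$, let
$$\Psi(P):=\{y\in\mathbb R^p\mid\text{no }x\in P\text{ satisfies }f(x)<y\}.$$
We have $\Psi(P)-D=\Psi(P)$ and $\operatorname{WMIN}(f(K),D)\subseteq\Psi(K)$. For a nonempty set $I\subseteq\{1,\dots,p\}$, we define $\Psi_I(P)$ in the same way for $f_I=(f_i)_{i\in I}$. Then $y_I\in\Psi_I(P)$ implies $y\in\Psi(P)$.

The next lemma is the separation argument behind Martínez-Legaz and Tammer (2026, Theorem 16).

**Lemma 5** *For every $y\in\Psi(K)$ there is $x^*\in K^+$ with $y\in\Psi(H(x^*))$.*

*Proof* The set $U=\{x\mid f(x)<y\}$ is open, convex and disjoint from $K$. If it is empty, take $x^*=0$. Otherwise, there are $x^*$ and $\alpha$ with $\langle u,x^*\rangle<\alpha\le\langle x,x^*\rangle$ for all $u\in U$ and $x\in K$. As $K$ is a cone, $x^*\in K^+$ and $\alpha\le0$. □

**Definition 6** Let $S\subseteq\Psi(K)$ be bounded and $\varepsilon>0$. We denote by $N_1(S,\varepsilon)$ and $N_\infty(S,\varepsilon)$ the least cardinality of a nonempty set $M\subseteq K^+$ such that, respectively,
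$$S-\varepsilon e\subseteq\bigcup_{x^*\in M}\Psi(H(x^*)),\tag{1}$$
$$S-\varepsilon e\subseteq\Psi\Big(\bigcap_{x^*\in M}H(x^*)\Big).\tag{2}$$

Since (1) implies (2), we have $N_\infty\le N_1$.

**Remark 7** Put $\varphi_k(y)=\max_i(y_i-a_i)/k_i$. The dual image set $\Psi^1$ of Martínez-Legaz and Tammer (2026) is the union, over $x^*\in K^+$, of the sets
$$\Psi^1(x^*)=\Big\{y\ \Big|\ \exists k\in\operatorname{int}D:\ \inf_{x\in H(x^*)}\varphi_k(f(x))\ge\varphi_k(y)\Big\}.$$
Strict monotonicity of $\varphi_k$ gives $\Psi^1(x^*)\subseteq\Psi(H(x^*))$. The choice $k=y-a$ shows that the two sets agree on $a+\operatorname{int}D$. Thus at least $N_1(S,\varepsilon)$ of the sets $\Psi^1(x^*)$ are needed to cover $S-\varepsilon e$. Exactly that many are needed if $a$ is chosen so that $S-\varepsilon e\subseteq a+\operatorname{int}D$.

**Remark 8** Suppose that a method knows $f$ but accesses $K$ only through an oracle that either confirms $x\in K$ or returns $x^*\in K^+$ with $\langle x,x^*\rangle<0$. The cone defined by the returned inequalities is consistent with all the answers. Hence the method cannot conclude that $S-\varepsilon e\subseteq\Psi(K)$ before these inequalities satisfy (2). Lower bounds on $N_\infty$ therefore apply to every such method, adaptive or not.

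## 4 Upper bounds

### 4.1 Quasiconvex and convex criteria

**Lemma 9** *Every subset $S$ of a fixed bounded box in $\mathbb R^p$ has a subset $S'$ with $O(\varepsilon^{-(p-1)})$ elements such that $S-\varepsilon e\subseteq S'-D$. The constant depends only on the box.*

*Proof* Partition $S$ by a grid of mesh $\varepsilon$ in the first $p-1$ coordinates. From each nonempty part, select a point whose last coordinate is within $\varepsilon$ of the supremum over that part. □

**Proposition 10** *Let $S\subseteq\Psi(K)$ be bounded and $m=\min\{n,p\}-1$. Then $N_1(S,\varepsilon)=O(\varepsilon^{-m})$. If all $f_i$ are convex, then $N_1(S,\varepsilon)=O(\varepsilon^{-m/2})$.*

*Proof* First let $p\le n$. The first assertion follows from Lemmas 5 and 9.

For the second, we use Dudley's argument. The set $A=\operatorname{cl}(f(K)+D)$ is convex, and its interior $f(K)+\operatorname{int}D$ misses $S$. For $y\in S$, choose $b=y+te\in\operatorname{bd}A$ with $t\ge0$, and a unit inner normal $\lambda\in D$ to $A$ at $b$. The points $b-\lambda$ lie in a bounded part of the convex hypersurface $\{\operatorname{dist}(\cdot,A)=1\}$. We can therefore select $O(\varepsilon^{-(p-1)/2})$ of the pairs so that each $b-\lambda$ is within $\sqrt\varepsilon$ of a selected $b'-\lambda'$. Then
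$$\langle b-b',\lambda'\rangle\le\langle b-b',\lambda'-\lambda\rangle\le\tfrac14\|(b-\lambda)-(b'-\lambda')\|^2\le\varepsilon .$$
Since $\langle e,\lambda'\rangle\ge1$, we get $\langle y-\varepsilon e,\lambda'\rangle\le\langle b',\lambda'\rangle$. Lemma 5, applied to the convex function $\langle f,\lambda'\rangle$, gives $x^*\in K^+$ with $\langle f,\lambda'\rangle\ge\langle b',\lambda'\rangle$ on $H(x^*)$. This multiplier depends only on the selected pair, and $y-\varepsilon e\in\Psi(H(x^*))$.

Now let $p>n$ and $y\in S$. By Helly's theorem, some $n+1$ of the convex sets $K,\{f_1<y_1\},\dots,\{f_p<y_p\}$ have empty intersection. Hence either $y\in\Psi(H(0))$, or $y_I\in\Psi_I(K)$ for a set $I$ with $n$ elements. It remains to apply the first case to each of the finitely many functions $f_I$. □

### 4.2 Lipschitz criteria

**Proposition 11** *If $f$ is Lipschitz and coercive and $S\subseteq\Psi(K)$ is bounded, then*
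$$N_\infty(S,\varepsilon)=O(\varepsilon^{-\beta_\infty}),\qquad\beta_\infty:=\min\Big\{p-1,\frac{n-2}2\Big\}.$$

*Proof* In view of Proposition 10, it suffices to obtain the exponent $(n-2)/2$, and we may assume that $K$ is not polyhedral. Write $K$ as the orthogonal sum of a subspace and a pointed cone. The latter has a compact base of dimension at most $n-1$. Replace this base by the polytope from Theorem 3. We obtain a cone $P\supseteq K$, described by $O(\delta^{-(n-2)/2})$ homogeneous inequalities, with $\operatorname{dist}(x,K)\le C\delta\|x\|$ for $x\in P$.

Suppose that $x\in P$, $y\in S$ and $f(x)<y-\varepsilon e$. Coercivity bounds $\|x\|$ uniformly. If $\delta$ is a small enough constant multiple of $\varepsilon$, the projection $x'$ of $x$ onto $K$ satisfies $f(x')<y$, a contradiction. □

When the inequalities are used one at a time, an $\varepsilon$-net of the unit vectors in $\operatorname{bd}K^+$ may have order $\varepsilon^{-(n-2)}$ elements. We shall show that the exponent never exceeds $2n/3-1$. As in Dudley's method, we generate multipliers by projecting onto a convex set. The following volume estimate is the main step.

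**Lemma 12** *Let $\Pi$ be the projection onto $K^+$. Let $z\in K$ and $\nu\in K^+$ be unit vectors, and let $E\subseteq z^\perp$ be a subspace of dimension $j\ge1$ containing $\nu$. For $0<\varepsilon\le1/64$, put*
$$T:=\{v\in E\mid\|v-\nu\|\le\tfrac12,\ \operatorname{dist}(v,K^+)\le\varepsilon\},$$
$$\Omega:=\{\omega\in\mathbb R^n\mid\|\omega\|\le5,\ \operatorname{dist}(\Pi\omega,T)\le2\varepsilon\}.$$
*Then $\operatorname{vol}\Omega\ge c_n\,\varepsilon^{\,n-(j+3)/2}$, where $c_n>0$ depends only on $n$.*

*Proof* Let $F=(E+\mathbb Rz)^\perp$, and denote the orthogonal projections onto $E$ and $F$ by $P_E$ and $P_F$. Put
$$W:=\{\alpha\nu+u\mid|\alpha-1|\le\tfrac14,\ u\in E\cap\nu^\perp,\ \|u\|\le\sqrt\varepsilon\}.$$
Fix $v=\alpha\nu+u\in W$ and $t\in[1,2]$, and let $\xi$ minimize
$$\tfrac12\|\xi-v\|^2+t\langle z,\xi\rangle+\|P_F\xi\|$$
over $K^+$. All three terms are nonnegative on $K^+$, and their sum at $\alpha\nu$ is at most $\varepsilon/2$. Consequently, $\|\xi-v\|\le\sqrt\varepsilon$ and $\|\xi-P_E\xi\|\le\varepsilon/2$. Moreover,
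$$\|P_E\xi-\nu\|\le\|\xi-\nu\|\le\tfrac14+2\sqrt\varepsilon\le\tfrac12 .$$
Thus $P_E\xi\in T$ and $\operatorname{dist}(\xi,T)\le\varepsilon/2$.

The optimality condition provides $b\in F$ with $\|b\|\le1$ such that $v-tz-b-\xi$ is an outer normal to $K^+$ at $\xi$. This means that $\xi=\Pi(v-tz-b)$. As $\Pi$ is nonexpansive, $v-tz-b'\in\Omega$ for all $b'\in F$ with $\|b'-b\|\le\varepsilon$.

The set $\Omega$ is compact, and $\dim F=n-1-j$. Fubini's theorem for the orthogonal decomposition $E\oplus\mathbb Rz\oplus F$ gives $\operatorname{vol}\Omega\ge c_n\varepsilon^{(j-1)/2}\varepsilon^{\,n-1-j}$. □

**Theorem 13** *If $f$ is Lipschitz and coercive and $S\subseteq\Psi(K)$ is bounded, then*
$$N_1(S,\varepsilon)=O\big(\varepsilon^{-\beta_1}\log(1/\varepsilon)\big),\qquad\beta_1:=\max_{k=1,\dots,p}\min\Big\{k-1,\ n-1-\frac k2\Big\}.$$
*Moreover, $\beta_1\le\min\{p-1,\,2n/3-1\}$.*

*Proof* The last assertion follows from $\frac13(k-1)+\frac23(n-1-\frac k2)=\frac{2n}3-1$.

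After scaling, each $f_i$ is 1-Lipschitz. Replace $f_i$ by $\max\{f_i,\|\cdot\|-C\}$. For large $C$, coercivity shows that the sets $\{f<y-\varepsilon e\}$ with $y\in S$ and $0\le\varepsilon\le1$ do not change. It therefore suffices to treat functions all of whose components are 1-Lipschitz and coercive. For these, we prove the estimate for every bounded $S\subseteq\Psi(K)$ by induction on $p$. The case $p=1$ follows from Proposition 10.

Let $p\ge2$ and $\varepsilon\le1/64$. Choose $R\ge1$ such that all the sets $U_i=\{f_i<y_i\}$, $y\in S$, lie in the ball of radius $R$ about the origin. The points $y$ with $\bigcap_iU_i=\emptyset$ are handled by $x^*=0$, and we discard them.

*Step 1: reducible points.* Call $y\in S$ *reducible* if $y_I-3R\varepsilon e\in\Psi_I(K)$ for some nonempty proper subset $I$ of $\{1,\dots,p\}$. All these vectors lie in a box independent of $\varepsilon$. Apply the induction hypothesis to each $f_I$ and the part of $\Psi_I(K)$ in that box. This handles all reducible points with accuracy $(3R+1)\varepsilon$, using $O(\varepsilon^{-\beta_1}\log(1/\varepsilon))$ multipliers.

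*Step 2: a cone of normals.* Fix an irreducible $y$. Let $\bar x$ minimize $\max_i\operatorname{dist}(x,U_i)$ over $K$, and let $t$ be the minimal value. Put $V_i=\{\operatorname{dist}(\cdot,U_i)<t\}$ if $t>0$, and $V_i=U_i$ if $t=0$. The set $V=\bigcap_iV_i$ is nonempty, open, convex and disjoint from $K$, and $\bar x\in\bigcap_i\operatorname{cl}V_i=\operatorname{cl}V$.

Separation gives a unit vector $\nu\in K^+$ that is negative on $V$. Hence $\langle\bar x,\nu\rangle=0$, and $\nu$ is an outer normal to $\operatorname{cl}V$ at $\bar x$. The normal cone to an intersection of convex sets with a common interior point is the sum of their normal cones (Rockafellar 1970, Corollary 23.8.1). Therefore
$$\nu=u_1+\dots+u_p,\qquad\langle x-\bar x,u_i\rangle\le0\quad\text{for all }x\in U_i .$$
Let $G_I$ be the convex cone generated by $(u_i)_{i\in I}$, and let $G=G_{\{1,\dots,p\}}$. We claim that, for $\delta>0$,
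$$v\in G_I,\ \ \langle\bar x,v\rangle=0,\ \ \|v\|\ge\tfrac12,\ \ \|x^*-v\|\le\delta\quad\Longrightarrow\quad y_I-3R\delta e\in\Psi_I(H(x^*)).\tag{3}$$
Indeed, let $f_I(x)<y_I-3R\delta e$. Then $\|x\|\le R$, and $x+3R\delta v/\|v\|$ belongs to $\bigcap_{i\in I}U_i$, where $\langle\cdot,v\rangle\le0$. Thus $\langle x,v\rangle\le-3R\delta/2$, and $\langle x,x^*\rangle\le-R\delta/2<0$.

Since $y$ is irreducible, (3) has the following consequence:

(∗) If $I$ is a proper subset of $\{1,\dots,p\}$, no $v\in G_I$ with $\langle\bar x,v\rangle=0$ and $\|v\|\ge\frac12$ is within distance $\varepsilon$ of $K^+$.

Applying (∗) to $\nu$ and using Carathéodory's theorem for cones, we see that $u_1,\dots,u_p$ are linearly independent. In particular, irreducible points exist only if $p\le n$.

*Step 3: many admissible multipliers.* If $\bar x\ne0$, put $z=\bar x/\|\bar x\|$. If $\bar x=0$, then $u_1\notin K^+$ by (∗), so the segment $[\nu,u_1]\subseteq G\setminus\{0\}$ contains a boundary point of $K^+$. In this case, replace $\nu$ by that point, normalized, and choose a unit vector $z\in K$ with $\langle z,\nu\rangle=0$. In both cases, $\nu\in G\cap K^+\cap z^\perp$ and $\bar x\in\mathbb Rz$.

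Choose a subspace $E\subseteq(\operatorname{span}G)\cap z^\perp$ of dimension $p-1$ containing $\nu$. Let $T$ and $\Omega=\Omega(y)$ be as in Lemma 12. By (∗), the convex set $T$ misses the relative boundary of $G$. As it contains $\nu\in G$, it is contained in $G$. Now (3) and Lemma 12 give
$$y-6R\varepsilon e\in\Psi(H(\Pi\omega))\ \text{ for all }\omega\in\Omega(y),\qquad\operatorname{vol}\Omega(y)\ge c_n\varepsilon^{\,n-1-p/2}.$$

*Step 4: selection.* Apply Lemma 9 to the set of irreducible points, obtaining a subset $S'$ with $O(\varepsilon^{-(p-1)})$ elements. One option is to take a multiplier from Lemma 5 for each point of $S'$.

The other option is the usual random choice of a hitting set (cf. Haussler and Welzl 1987). Draw $\ell$ independent uniform points $\omega$ from the ball of radius 5. The probability that some $\Omega(y)$ with $y\in S'$ contains none of them is at most $|S'|\exp(-c\,\ell\,\varepsilon^{\,n-1-p/2})$. This is less than 1 for some $\ell=O(\varepsilon^{-(n-1-p/2)}\log(1/\varepsilon))$, and we then take the multipliers $\Pi\omega$.

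Either option handles all irreducible points with accuracy $(6R+1)\varepsilon$. Taking the cheaper one and rescaling $\varepsilon$ completes the induction. □

## 5 Lower bounds for quasiconvex vector minimization problems

### 5.1 A family of problems over the Lorentz cone

We first construct a quasiconcave function whose maximizers over growing balls trace a prescribed curve, which need only be Hölder continuous of order $1/2$. The use of envelopes of truncated affine functions comes from the theory of Lipschitz quasiconvex functions (Martínez-Legaz 1988).

Let $\theta$ be a map from $[1,2]$ to the unit sphere of a Euclidean space such that
$$\|\theta(s)-\theta(r)\|^2\le\tfrac1{12}|s-r|\qquad(r,s\in[1,2]).\tag{4}$$
Put $\gamma(r)=\sqrt r\,\theta(r)$ and
$$g(\xi):=\min\Big\{2,\ \min_{1\le r\le2}\big(r+8\max\{0,\langle\xi,\gamma(r)\rangle-r\}\big)\Big\}.\tag{5}$$

**Lemma 14** *The function $g$ is Lipschitz and quasiconcave, with values in $[1,2]$. For $s\in[1,2]$, the following hold.*

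(a) *If $g(\xi)>s$, then $\|\xi\|^2>s$.*

(b) *If $\langle\zeta,\theta(s)\rangle=0$ and $\langle\zeta,\gamma(r)\rangle\ge-(s-r)/8$ for all $r\in[1,s]$, then $g(\gamma(s)+\zeta)=s$. In particular, $g(\gamma(s))=s$.*

*Proof* Each term of the inner minimum in (5) is a nondecreasing function of a linear form. It is therefore quasiconcave. It is also $8\sqrt2$-Lipschitz and at least 1. These properties pass to $g$.

If $g(\xi)>s$, the term with $r=s$ shows that $\langle\xi,\gamma(s)\rangle>s$. Since $\|\gamma(s)\|=\sqrt s$, this proves (a).

For (b), let $\xi=\gamma(s)+\zeta$. The terms with $r\ge s$ are at least $s$, with equality for $r=s$. For $r<s$, (4) gives
$$\langle\gamma(s),\gamma(r)\rangle-r=\sqrt r(\sqrt s-\sqrt r)-\frac{\sqrt{rs}}2\|\theta(s)-\theta(r)\|^2\ge\frac{s-r}3-\frac{s-r}{12}=\frac{s-r}4 .$$
Hence $\langle\xi,\gamma(r)\rangle-r\ge(s-r)/8$, and these terms are also at least $s$. □

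Let $1\le q\le p-1$. For $i=1,\dots,q$, take a map $\theta_i$ into the unit sphere of $\mathbb R^{d_i}$ satisfying (4), with associated $\gamma_i$ and $g_i$. Assume that $d:=d_1+\dots+d_q\le n-1$. Write $x\in\mathbb R^n$ as $x=(\xi,w)$, where $w\in\mathbb R$ and $\xi=(\xi_0,\xi_1,\dots,\xi_q)$, with $\xi_i\in\mathbb R^{d_i}$ for $i\ge1$ and a possibly absent block $\xi_0\in\mathbb R^{n-1-d}$. Define
$$K:=\{(\xi,w)\mid\|\xi\|\le w\},\qquad
f_i(x):=\begin{cases}-g_i(\xi_i),&i\le q,\\ \max\{\min\{w^2,2q\},\ \|x\|-3q\},&q<i\le p.\end{cases}\tag{6}$$
The components of $f$ are quasiconvex, Lipschitz and bounded below, and $f$ is coercive.

For $s\in[1,2]^q$, put
$$\sigma(s):=s_1+\dots+s_q,\qquad\Gamma(s):=(0,\gamma_1(s_1),\dots,\gamma_q(s_q)),\qquad\eta(s):=\frac{\Gamma(s)}{\sqrt{\sigma(s)}},$$
so that $\|\eta(s)\|=1$. The set of values to be certified is the parallelepiped
$$S:=\{y(s)\mid s\in[1,2]^q\},\qquad y(s):=(-s_1,\dots,-s_q,\sigma(s),\dots,\sigma(s)).\tag{7}$$
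For $s\in[\frac54,2]^q$ and $0<\tau\le\frac1{4(q+1)}$, we shall use the infeasible points
$$x(s,\tau):=\big(\Gamma(s),\sqrt{\sigma(s)-\delta}\,\big),\qquad\delta:=(q+1)\tau .$$

Since $K^+=K$, every nonzero multiplier is a positive multiple of some $(-\mu,1)$ with $\|\mu\|\le1$, and we identify it with $\mu$. We say that $\mu$ *cuts off* $(\xi,w)$ if this point lies outside the corresponding halfspace, that is, if $\langle\xi,\mu\rangle>w$. The zero multiplier cuts off no point.

**Lemma 15** *For the problem (6), the following hold.*

(a) *$S\subseteq\operatorname{WMIN}(f(K),D)$.*

(b) *$f(x(s,\tau))=y(s-\tau e)-\tau e$.*

(c) *If $\mu$ cuts off $x(s,\tau)$, then $\|\mu-\eta(s)\|<\sqrt{2\delta}$.*

(d) *If $s,s'\in[1,2]^q$ and $\|\eta(s)-\eta(s')\|\le\rho$, then, for all $i\le q$,*
$$\|\theta_i(s_i)-\theta_i(s_i')\|\le C\rho,\qquad|s_i-s_1s_i'/s_1'|\le C\rho .$$

*Proof* (a) The point $(\Gamma(s),\sqrt{\sigma(s)})$ belongs to $K$ and has the value $y(s)$ by Lemma 14(b). If $x\in K$ and $f_i(x)<-s_i$ for all $i\le q$, then Lemma 14(a) gives $w^2\ge\|\xi\|^2>\sigma(s)$. Hence $f_p(x)\ge\sigma(s)$.

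(b) Both sides equal $(-s,\sigma(s)-\delta,\dots,\sigma(s)-\delta)$.

(c) We have $\langle\eta(s),\mu\rangle>\sqrt{1-\delta/\sigma(s)}\ge1-\delta$, and $\|\mu-\eta(s)\|^2\le2-2\langle\eta(s),\mu\rangle$.

(d) The blocks of $\eta=\eta(s)$ satisfy $\|\eta_i\|^2=s_i/\sigma(s)\in[\frac1{2q},1]$. On this range, $\theta_i(s_i)=\eta_i/\|\eta_i\|$ and $s_i/s_1=\|\eta_i\|^2/\|\eta_1\|^2$ are Lipschitz functions of $\eta$. □

When $d_i=1$, we always take $\theta_i\equiv1$.

### 5.2 Lower bounds for Lipschitz criteria

If one inequality has to cut off a whole sublevel set, smooth curves are enough. We use the arc
$$\theta(r)=\big(\cos\tfrac r4,\ \sin\tfrac r4\big).\tag{8}$$
It satisfies $\|\theta(s)-\theta(r)\|\le|s-r|/4$, and hence (4).

**Theorem 16** *Let $n\ge3$ and $p\ge2$. There are a problem (VP) over the Lorentz cone, with $f$ Lipschitz, coercive and bounded below, and a parallelepiped $S$ of weakly minimal values such that*
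$$N_1(S,\varepsilon)\ge c\,\varepsilon^{-\alpha_1},\qquad\alpha_1:=\min\Big\{p-1,\frac{n-1}2\Big\}.$$

*Proof* Take $q=\min\{p-1,n-2\}$ and $d=\min\{n-1,2q\}$. Then $d/2=\alpha_1$ and $q+1\le d\le2q$. Choose $d_1=2$ and $d_i\in\{1,2\}$ with sum $d$. Use the arc (8) in every block of dimension 2, and define $f$ and $S$ by (6) and (7).

Let $M$ satisfy (1), and put $\tau=2\varepsilon$. For a nonzero multiplier $\mu$ in $M$, let $Z_\mu$ be the set of those $s\in[\frac54,2]^q$ for which $\mu$ cuts off every $x$ with $f(x)<y(s-\tau e)-\varepsilon e$. The sets $Z_\mu$ cover $[\frac54,2]^q$. It suffices to show that each of them is contained in a set of measure $O(\varepsilon^{d/2})$, uniformly in $\mu$.

Let $s\in Z_\mu$. By Lemma 15(b) and (c),
$$\|\mu-\eta(s)\|<\sqrt{2\delta}=O(\sqrt\varepsilon).\tag{9}$$
Consider a block with $d_i=2$, and let $\zeta=\pm\frac14(-\sin\frac{s_i}4,\cos\frac{s_i}4)$. This vector is orthogonal to $\theta_i(s_i)$. For $r\in[1,s_i]$,
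$$\langle\zeta,\gamma_i(r)\rangle=\sqrt r\,\langle\zeta,\theta_i(r)-\theta_i(s_i)\rangle\ge-\tfrac{\sqrt2}{16}(s_i-r)\ge-\tfrac18(s_i-r).$$
Add $\zeta$ to block $i$ of $x(s,\tau)$. The norm stays below $3q$, so by Lemma 14(b) the value of $f$ does not change. Thus $\mu$ cuts off the new point for both signs of $\zeta$, which gives
$$|\langle\zeta,\mu_i\rangle|<\langle\Gamma(s),\mu\rangle-\sqrt{\sigma(s)-\delta}\le\sqrt{\sigma(s)}-\sqrt{\sigma(s)-\delta}\le\delta .$$
The left-hand side equals $\frac14\|\mu_i\|\,|\sin(\phi_i-s_i/4)|$, where $\phi_i$ is the polar angle of $\mu_i$. By (9), $\|\mu_i\|\ge1/(2\sqrt q)$ for small $\varepsilon$. Hence $s_i$ lies in a set of measure $O(\varepsilon)$ that depends only on $\mu$ and $\varepsilon$. This applies in particular to $s_1$.

If $d_i=1$ and $s_1$ is fixed, then (9) and Lemma 15(d) confine $s_i$ to an interval of length $O(\sqrt\varepsilon)$. Each block thus contributes a factor $O(\varepsilon^{d_i/2})$, and Fubini's theorem gives the required bound. □

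Several inequalities imposed together can share the task of cutting off the segments used in this proof. To prevent such savings, we let the efficient points wander over a set whose dimension exceeds that of the front.

**Theorem 17** *Let $n\ge3$ and $p\ge2$. There are a problem (VP) over the Lorentz cone, with $f$ Lipschitz, coercive and bounded below, and a parallelepiped $S$ of weakly minimal values such that*
$$N_\infty(S,\varepsilon)\ge c\,\varepsilon^{-\alpha_\infty},\qquad\alpha_\infty:=\min\Big\{p-1,\frac{n+p-2}4,\frac{n-2}2\Big\}.$$

*Proof* Let $h$ be the curve from Theorem 4. In blocks of dimension 2 and 3 we use, respectively,
$$\theta=\Big(\kappa h_1,\sqrt{1-\kappa^2h_1^2}\Big),\qquad\theta=\Big(\kappa h_1,\kappa h_2,\sqrt{1-\kappa^2\|h\|^2}\Big).$$
Both maps satisfy (4) if the constant $\kappa>0$ is small enough.

Suppose first that $n\ge4$. Take $q=\min\{p-1,n-3\}$ and $d=\min\{n-1,3q\}$. As $q+2\le d\le3q$, we can choose $d_1=3$ and $d_i\in\{1,2,3\}$ with sum $d$. Since $n-3\ge(n-2)/2$, we have
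$$\frac{d+q}4=\min\Big\{\frac{n-1+q}4,\ q\Big\}=\alpha_\infty .$$
Define $f$ and $S$ by (6) and (7).

Let $M$ satisfy (2), and put $\tau=2\varepsilon$ and $\rho=\sqrt{2\delta}=2\sqrt{(q+1)\varepsilon}$. By Lemma 15(b), every point $x(s,\tau)$ is cut off by some multiplier in $M$. By Lemma 15(c), the sets
$$Z_\mu:=\{s\in[1,2]^q\mid\|\eta(s)-\mu\|\le\rho\},$$
where $\mu$ runs over the nonzero multipliers in $M$, cover $[\frac54,2]^q$. We estimate their measure by Lemma 15(d).

- If $d_i=3$, then $h(s_i)$ is confined to a square of side $O(\rho)$. By Theorem 4, $s_i$ lies in a set of measure $O(\rho^2)$. This applies in particular to $s_1$.
- If $d_i=1$ and $s_1$ is fixed, then $s_i$ lies in an interval of length $O(\rho)$.
- If $d_i=2$ and $s_1$ is fixed, then $s_i$ again lies in an interval of length $O(\rho)$, on which $h_2$ varies by $O(\rho^{1/2})$. Also, $h_1(s_i)$ is confined to an interval of length $O(\rho)$. Hence $h(s_i)$ lies in a rectangle of area $O(\rho^{3/2})$, and $s_i$ lies in a set of measure $O(\rho^{3/2})$.

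Each block contributes a factor $O(\rho^{(d_i+1)/2})$. By Fubini's theorem, $Z_\mu$ has measure $O(\rho^{(d+q)/2})=O(\varepsilon^{\alpha_\infty})$, which proves the assertion.

If $n=3$, then $\alpha_\infty=\frac12$, and we take $q=1$ and $d_1=2$. On $Z_\mu$, the function $h_1$ varies by $O(\rho)$. Thus $Z_\mu$ has measure $O(\rho)=O(\varepsilon^{1/2})$, and the same covering argument applies. □

### 5.3 A lower bound for continuous criteria

**Theorem 18** *Let $n\ge3$, $p\ge2$ and $q=\min\{n,p\}-1$. There are a problem (VP) over the Lorentz cone, with a continuous coercive objective function that is bounded below, and a compact set $\tilde S$ of weakly minimal values such that*
$$N_\infty(\tilde S,\varepsilon)\ge c\,\big(\varepsilon\log^2(1/\varepsilon)\big)^{-q}.$$

*Proof* We start from (6). If $q=1$, take $d_1=2$ and the arc (8). If $q\ge2$, take all $d_i=1$. For $j\ge1$, consider the grid
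$$A_j:=\big(\sqrt2,\tfrac32,\dots,\tfrac32\big)+2^{-j-2}\{1,\dots,2^j\}^q\subseteq[\tfrac54,2]^q .$$
The map $\eta$ is injective on $A_j$. This is clear for $q=1$. For $q\ge2$, the equality $\eta(s)=\eta(s')$ implies $s=\lambda s'$ for some $\lambda>0$. The second coordinates show that $\lambda$ is rational. The first coordinates then show that $(1-\lambda)\sqrt2$ is rational, so $\lambda=1$.

Choose $\tau_j\in(0,\frac1{4(q+1)}]$ so small that the balls of radius $\sqrt{2(q+1)\tau_j}$ about the points of $\eta(A_j)$ are disjoint. By Lemma 15(c), no multiplier cuts off two of the $2^{jq}$ points $x(s,\tau_j)$, $s\in A_j$.

Let $B_j$ be the set of all coordinates of the vectors $f(x(s,\tau_j))$, $s\in A_j$. Since $\sigma$ takes at most $q2^j$ values on $A_j$, we have $|B_j|\le2q\,2^j$. Put $\varepsilon_j=2^{-j}j^{-2}$ and
$$\psi(t):=t+\sum_{j\ge1}\varepsilon_j\sum_{b\in B_j}\min\Big\{1,\max\Big\{0,\frac{t-b}{\tau_j}\Big\}\Big\}.$$
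The series converges uniformly. Hence $\psi$ is continuous and strictly increasing, and
$$\psi(b+\tau_j)-\psi(b)>\varepsilon_j\qquad(b\in B_j).\tag{10}$$

Apply $\psi$ to each coordinate, and set $\tilde f=\psi\circ f$ and $\tilde S=\psi(S)$. The function $\tilde f$ is continuous, coercive and bounded below, and its components are quasiconvex. The set $\tilde S$ is compact and consists of weakly minimal values of $\tilde f$.

By Lemma 15(b) and (10),
$$\tilde f(x(s,\tau_j))<\psi(y(s-\tau_je))-\varepsilon_je\qquad(s\in A_j).$$
For $\varepsilon\le\varepsilon_j$, a set of multipliers satisfying (2) for $\tilde f$ and $\tilde S$ must therefore cut off all the points $x(s,\tau_j)$, $s\in A_j$. Thus $N_\infty(\tilde S,\varepsilon)\ge2^{jq}$. Finally, if $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$, then $2^j>1/(2(j+1)^2\varepsilon)$ and $j\le\log_2(1/\varepsilon)$. □

### 5.4 Worst-case exponents

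The *worst-case exponent* of $N\in\{N_1,N_\infty\}$ in a class of problems is the supremum of
$$\limsup_{\varepsilon\downarrow0}\frac{\log N(S,\varepsilon)}{\log(1/\varepsilon)}$$
over all problems in the class and all nonempty bounded sets $S$ of weakly minimal values.

**Corollary 19** *Fix $n\ge3$ and $p\ge2$. The following statements hold with or without the requirement of an ideal point.*

(a) *Among all problems (VP), the worst-case exponents of $N_1$ and $N_\infty$ equal $\min\{n,p\}-1$.*

(b) *Among Lipschitz coercive problems, the worst-case exponent of $N_1$ lies in $[\alpha_1,\beta_1]$. It equals $\min\{p-1,(n-1)/2\}$ if $n\ge2p-1$ or $n\le5$, and hence for all $n$ if $p\le3$.*

(c) *Among Lipschitz coercive problems, the worst-case exponent of $N_\infty$ lies in $[\alpha_\infty,\beta_\infty]$. It equals $\min\{p-1,(n-2)/2\}$ if $n\ge3p-2$ or $n\le p+2$, and hence whenever $p=2$ or $n\le5$.*

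*Proof* Part (a) follows from Proposition 10 and Theorem 18. The bounds in (b) are Theorems 13 and 16. If $n\ge2p-1$, then $\alpha_1=\beta_1=p-1$. The remaining cases with $n\le5$ have $p\ge3$, and then $\beta_1=1,\frac32,2$ for $n=3,4,5$. Part (c) follows from Proposition 11 and Theorem 17. □

**Remark 20** For $N_1$ with $n\ge2p-1$, and for $N_\infty$ with $n\ge3p-2$, the examples of Theorems 16 and 17 match Proposition 10 up to a constant factor. The number of variables cannot be reduced much. For Lipschitz coercive problems, the exponent $p-1$ requires $n\ge3p/2$ in the case of $N_1$, by Theorem 13, and $n\ge2p$ in the case of $N_\infty$, by Proposition 11.

## 6 Special objective functions

Ratios are among the most familiar quasiconvex criteria. The next example shows that, for such criteria, the restriction to one inequality at a time can be costly even when $K$ has a very short description.

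Let $p\ge2$ and $q=p-1$, and write $x=(u,z,w)\in\mathbb R^q\times\mathbb R^q\times\mathbb R=\mathbb R^{2p-1}$. Let $\Delta=\{s\in\mathbb R^q\mid s\ge e,\ \sigma(s)\le q+1\}$, a simplex with $p$ vertices. Define
$$K:=\{x\mid w\ge\langle e,u\rangle-\langle t,z\rangle\ \text{ for all }t\in\Delta\},$$
$$f_i(x):=-\min\Big\{3,\ \frac{\max\{u_i,0\}}{\max\{1+z_i,\frac12\}}\Big\}\quad(i\le q),\qquad f_p(x):=\max\{w,\ \|x\|-5q\},$$
and let $S:=\{(-s,\sigma(s))\mid s\in\Delta\}$.

For $i\le q$ and $0<r\le3$, the set $\{f_i\le-r\}=\{u_i\ge r\max\{1+z_i,\frac12\}\}$ is convex. Thus all the components are quasiconvex. The truncations make $f$ Lipschitz, coercive and bounded below. Where they are inactive, the criteria are the linear fractional functions $-u_i/(1+z_i)$ and the linear function $w$.

**Theorem 21** *For this problem, $S\subseteq\operatorname{WMIN}(f(K),D)$ and, for $0<\varepsilon\le\frac12$,*
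$$N_\infty(S,\varepsilon)\le p,\qquad N_1(S,\varepsilon)\ge(12p\,\varepsilon)^{-(p-1)}.$$

*Proof* Let $s\in\Delta$. The point $(s,0,\sigma(s))\in K$ has the value $(-s,\sigma(s))$. If $x\in K$ and $f_i(x)<-s_i$ for all $i\le q$, then $u_i>s_i(1+z_i)$, and so $f_p(x)\ge w\ge\langle e,u\rangle-\langle s,z\rangle>\sigma(s)$. This proves weak minimality.

The inequalities given by the $p$ vertices of $\Delta$ describe $K$. Hence $N_\infty\le p$, and by Farkas' lemma every nonzero element of $K^+$ is a positive multiple of $x_t^*=(-e,t,1)$ for some $t\in\Delta$.

Given $s,t\in\Delta$, choose $z_i=\pm\frac12$ with $\langle t-s,z\rangle=\frac12\|t-s\|_1$. Put $u_i=(s_i+2\varepsilon)(1+z_i)$ and $w=\sigma(s)-2\varepsilon$. Then $\|x\|\le5q+w$ and $f(x)=(-s,\sigma(s))-2\varepsilon e$. In particular, the zero multiplier certifies no point of $S-\varepsilon e$. Furthermore,
$$\langle x,x_t^*\rangle=\langle t-s,z\rangle-2\varepsilon-2\varepsilon\sum_{i=1}^q(1+z_i)\ge\tfrac12\|t-s\|_1-3p\,\varepsilon .$$
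Hence $(-s,\sigma(s))-\varepsilon e\in\Psi(H(x_t^*))$ requires $\|t-s\|_1<6p\,\varepsilon$. The simplex $\Delta$ has volume $1/q!$, while an $\ell_1$-ball of radius $6p\,\varepsilon$ has volume $(12p\,\varepsilon)^q/q!$. The bound on $N_1$ follows. □

## 7 Conclusion

One linear inequality certifies any single weakly minimal value of a quasiconvex problem over a cone, but it may say very little about neighbouring values. For the componentwise order, $n\ge3$ and $p\ge2$, the worst-case exponent of the number of multipliers is $\min\{n,p\}-1$. The convex rate therefore does not extend to the surrogate dual. With enough variables, the exponent $p-1$ persists for Lipschitz criteria, a flat piece of the front and inequalities imposed simultaneously (Theorems 16 and 17).

For Lipschitz coercive problems, we have not determined the exponents in all dimensions. The first open cases have $n=6$. The exponent of $N_1$ for $p=4$ lies between $5/2$ and $3$, and that of $N_\infty$ for $p=3$ lies between $7/4$ and $2$. Ordering cones other than $\mathbb R^p_+$ have not been treated.

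Our bounds count inequalities in the original variables, as the surrogate dual does. They do not apply to formulations with auxiliary variables, which can approximate the Lorentz cone far more economically (Ben-Tal and Nemirovski 2001).
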